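\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Stochastic Krasnoselskii-Mann Iterations:\\ Variance at the Solution as a Barrier Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

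\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Stochastic Krasnoselskii-Mann iterations for an expectation of nonexpansive operators on $\R^d$, with finite variance at one fixed point and relaxation parameters of order $K^{-1/2}$. For every semialgebraic expected operator, we prove that the iterates converge in law to a diffusion on the fixed-point set whose drift is a maximally monotone operator created by the noise. No smoothness, error bound, gradient structure or nondegeneracy of the noise is required, while some tameness is. We then determine exactly which drifts occur. They are the operators satisfying a monotone form of the barrier inequality of Nesterov and Nemirovskii, with parameter equal to half the variance of the noise normal to the fixed-point set. As a consequence, with parameters of order $k^{-1/2}$ the method can select a center of the solution set, or sample all of it, regardless of its starting point. We compute the drift for instances of Stochastic Gradient Descent and of stochastic splitting methods.

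\medskip\noindent\textbf{Keywords.} Krasnoselskii-Mann Iterations, Implicit Regularization, Barrier Functions, Multiscale Averaging, Semialgebraic Operators.

\medskip\noindent\textbf{Mathematics Subject Classification.} 47J26, 47H05, 60F17, 62L20, 90C15.
\end{abstract}

\section{Introduction}

Many stochastic algorithms in convex optimization look for a point of $S=\Fix(T)$, where $T=\E[T_\xi]$ is the expectation of random nonexpansive operators. They draw independent samples $\xi_k$ and run the Stochastic Krasnoselskii-Mann iterations
\begin{equation}\tag{SKM}\label{eq:SKM}
x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k,\qquad \lambda_k\in(0,1).
\end{equation}
Cortild, Cartis and Peypouquet \cite{CCP} analyzed this method assuming only a finite variance at one fixed point. They proved that the iterates converge almost surely when $(\lambda_k)\in\ell^2\setminus\ell^1$. Their best residual bound after $K$ steps, of order $K^{-1/4}$, comes from a different choice, namely $\lambda_k\equiv\lambda_0K^{-1/2}$.

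\medskip\noindent\textbf{Motivation.} A residual bound does not say which solution is returned. For $\lambda_k\equiv\lambda_0K^{-1/2}$, and for the classical schedule $\lambda_k=\lambda_0(k+1)^{-1/2}$, the noise is strong enough to move the iterates across $S$, and the convergence theorem of \cite{CCP} does not apply. We ask where the iterates go. Our starting point is a fact established in a proof in \cite{CCP}: the noise $\zeta_\xi=T_\xi p-p$ is the same at every $p\in S$. Its component parallel to $S$ should therefore produce a Brownian motion. The component normal to $S$ is damped, but it leaves a drift along $S$, and this drift is the subject of the paper.

\medskip\noindent\textbf{Contributions.} Let $2\nu$ be the variance of the normal component of $\zeta_\xi$.
\begin{enumerate}
\item For every semialgebraic $T$, the iterates with $\lambda_k\equiv\lambda\to0$, observed at step $t/\lambda^2$, converge to the solution of
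\[
dX_t\in-\A X_t\,dt+dB_t,
\]
where $B$ is a Brownian motion parallel to $S$ and $\A$ is maximally monotone with $\overline{\dom\A}=S$ (Theorem \ref{thm:exist}). For general nonexpansive $T$, the limit can fail to exist (Remark \ref{rem:sharp}).
\item An operator $\A$ is the drift of some nonexpansive problem with normal variance $2\nu$ if, and only if,
\[
\big(\nu+\ip{a}{x-y}\big)\big(\nu+\ip{b}{y-x}\big)\ge\nu^2\quad\text{for all }a\in\A x,\ b\in\A y
\]
(Theorem \ref{thm:barrier}). For $\A=\nabla R$ this reads $\nabla R\,\nabla R^\top\preceq\nu\nabla^2R$, the inequality defining the parameter of an interior-point barrier \cite{NN}.
\item Let $S$ be compact and $\lambda_k=\lambda_0(k+1)^{-a}$ with $0<a\le1/2$. Without parallel noise, the iterates converge to the zero of $\A$ whenever it is unique. With nondegenerate parallel noise, they converge in law and cluster at every point of $S$ (Theorem \ref{thm:decreasing}).
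\item We exhibit Stochastic Gradient Descent converging to the analytic center of a polytope, and Stochastic Backward-Forward Splitting generating a log-determinant barrier.
\end{enumerate}
The results are finite-dimensional and asymptotic. We give no rate for the convergence in law.

\medskip\noindent\textbf{Comparison with Previous Works.} Work on \eqref{eq:SKM} has focused on residuals and on almost sure convergence \cite{BrC,CCP}. Nearly optimal last-iterate residual bounds appear in \cite{TCS}, and an inertial variant with nearly optimal complexity in \cite{Yang}. Motion along the solution set has been studied in three other settings.
\begin{itemize}
\item The closest result is Katzenberger's theorem \cite{Kat}, applied to noisy gradient methods in \cite{LWA,SSP}. It covers nonconvex problems and has the same time scale $\lambda^{-2}$. It requires a smooth vector field and a smooth manifold of equilibria attracting at a linear rate. This excludes kinks of $T$, flat minima and the relative boundary of $S$. Scaling limits of Stochastic Gradient Descent at flat minima are considered in \cite{ZMM}.
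\item Ambrosio, Savar\'e and Zambotti \cite{ASZ} show that reversible diffusions depend continuously on their log-concave invariant measures. This handles degenerate problems when the field is a gradient and the noise is isotropic. Splitting operators and general covariances provide no such explicit measure.
\item Penalization of a convex set with nonempty interior yields reflected diffusions \cite{Cepa,Slo}. In that case $\nu=0$, and reflection is the only drift.
\end{itemize}
To our knowledge, neither the existence of the limit for all semialgebraic nonexpansive operators nor a characterization of the possible drifts was known. Our proofs borrow frozen fast processes from averaging theory \cite{Kha}, and Minty's device from monotone operator theory. Lemma \ref{lem:normal} is an operator analogue of Schulz's normal form for smooth convex functions of finite type \cite{Sch}. The inequality in Item 2 is the two-point case of the multiplicative cyclical monotonicity of Pal and Wong \cite{PW}.

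\medskip\noindent\textbf{Structure.} Section \ref{sec:results} contains the assumptions and the three theorems, and Section \ref{sec:apps} the examples. Two general lemmas are proved in Appendix \ref{sec:aux}.

\section{Convergence Results}\label{sec:results}

We first replace \eqref{eq:SKM} by a differential equation with additive Gaussian noise. We then construct the drift, characterize it, and pass to decreasing parameters. We write \emph{u.c.p.} for convergence in probability, uniformly on bounded time intervals.

\subsection{Assumptions}

\begin{assumption}[Problem Assumption]\label{ass:problem}
The operators $T_\xi\colon\R^d\to\R^d$ are nonexpansive and measurable in $\xi$, with $T_\xi x$ integrable for each $x$. The set $S=\Fix(T)$, where $T=\E[T_\xi]$, has more than one point, and $\sigma_*^2=\E\|T_\xi p-p\|^2<+\infty$ for some $p\in S$.
\end{assumption}

This assumption is in force throughout. The set $S$ is closed and convex. We place the origin in its relative interior $\ri S$, let $V$ be the linear span of $S$, and let $P$ and $P^\perp$ be the projections onto $V$ and $V^\perp$. The residual $F=I-T$ is $\frac12$-cocoercive:
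\[
\ip{Fx-Fy}{x-y}\ge\tfrac12\|Fx-Fy\|^2 .
\]
We write $\E_k$ for the expectation given $\xi_0,\dots,\xi_{k-1}$. The first claim below is from \cite{CCP}.

\begin{lemma}[Noise at the Solution]\label{lem:noise}
Almost surely, $\zeta_\xi=T_\xi p-p$ does not depend on $p\in S$. The operator $G_\xi=I-T_\xi+\zeta_\xi$ satisfies $\E[G_\xi]=F$ and $\E\|G_\xi x\|^2\le2\ip{Fx}{x-p}$ for $p\in S$. If $\lambda_k\le1/4$, then
\begin{equation}\label{eq:decrease}
\E_k\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\lambda_k\ip{Fx_k}{x_k-p}+2\lambda_k^2\sigma_*^2\quad\text{for all }p\in S.
\end{equation}
\end{lemma}
\begin{proof}
For $p,p'\in S$, the vector $T_\xi p-T_\xi p'$ has mean $p-p'$ and norm at most $\|p-p'\|$, so it equals $p-p'$ almost surely. Continuity gives a common null set. Thus $G_\xi$ is $\frac12$-cocoercive and vanishes on $S$, which gives the second claim. For \eqref{eq:decrease}, expand $x_{k+1}=x_k+\lambda_k(\zeta_{\xi_k}-G_{\xi_k}x_k)$ and use $\E_k\|\zeta_{\xi_k}-G_{\xi_k}x_k\|^2\le2\sigma_*^2+4\ip{Fx_k}{x_k-p}$.
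\end{proof}

Let $Q$ be the covariance of $\zeta_\xi$ and $W$ a Brownian motion with covariance $Q$. We set
\[
B=PW,\qquad \Sigma=PQP|_V,\qquad \nu=\tfrac12\E\|P^\perp\zeta_\xi\|^2,\qquad\text{so that}\quad\sigma_*^2=\tr\Sigma+2\nu .
\]

Let $\A$ be maximally monotone on $V$ with $\overline{\dom\A}=S$. By C\'epa's theorem \cite{Cepa}, for each $x\in S$ and each continuous path $B$ in $V$ with $B_0=0$, there is a unique pair of a continuous path $X$ in $S$ and an atomless, locally finite vector measure $\kappa$ such that
\begin{equation}\label{eq:skorokhod}
X_t=x-\kappa([0,t])+B_t,\qquad \ip{X_t-y}{\kappa(dt)-b\,dt}\ge0\quad\text{whenever }b\in\A y .
\end{equation}
Moreover, $X=X(x)$ is continuous in $B$ for local uniform convergence, and $\|X_t(x)-X_t(x')\|$ is nonincreasing in $t$. This is the meaning of $dX\in-\A X\,dt+dB$. A point of $\ri S$ is \emph{regular} if $\A$ is single-valued there. Almost every point of $\ri S$ is regular, and $\A$ is continuous at such points \cite[Chapter 12]{RW}.

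\begin{definition}[Drift]
The problem \emph{has drift} $\A$ if, for every $x_0\in S$ and as $\lambda_k\equiv\lambda\to0$, the process
\[
t\mapsto\Big(x_{\lfloor t/\lambda^2\rfloor},\ \lambda\textstyle\sum_{k<\lfloor t/\lambda^2\rfloor}P\zeta_{\xi_k}\Big)
\]
converges in law, locally uniformly, to $(X(x_0),B)$.
\end{definition}

\begin{lemma}[Gaussian Reduction]\label{lem:gauss}
Consider a sequence of runs of \eqref{eq:SKM} with bounded starting points and $\sum_k\lambda_k^2=+\infty$, along which $\bar\lambda=\sup_k\lambda_k\to0$ and $\sup_k|\lambda_{k+1}/\lambda_k-1|\to0$. Let $t_k=\sum_{i<k}\lambda_i^2$ and, for $t\in[t_k,t_{k+1})$, set $\bar x_t=x_k$, $\ell_t=\lambda_k$ and $\bar W_t=\sum_{i<k}\lambda_i\zeta_{\xi_i}$. Each run can be coupled with $W$ so that $\bar W-W\to0$ and $\bar x-z\to0$ u.c.p., where
\[
dz_t=-\ell_t^{-1}Fz_t\,dt+dW_t,\qquad z_0=x_0 .
\]
\end{lemma}
\begin{proof}
Fix a horizon $\tau$ and an integer $N$. Let $\omega_N$ be the squared $2$-Wasserstein distance between the law of $N^{-1/2}\sum_{i<N}\zeta_{\xi_i}$ and $\mathcal N(0,Q)$. The central limit theorem and equality of second moments give $\omega_N\to0$. Cut the indices into blocks of length $N$ and put $\tau_j=t_{jN}$. Independently on each block, couple the samples with the increments of $W$ so that
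\[
\E\Big\|\sum_{i\text{ in the block}}\big(\zeta_{\xi_i}-\lambda_i^{-1}(W_{t_{i+1}}-W_{t_i})\big)\Big\|^2=N\omega_N .
\]
Sums and integrals below extend over the blocks that meet $[0,\tau]$.

The vectors $\eta_k=Fx_k-G_{\xi_k}x_k$ are martingale differences. Summing \eqref{eq:decrease} gives
\[
\sum_k\lambda_k^2\,\E\big[\|\eta_k\|^2+\|Fx_k\|^2\big]\le2\bar\lambda\sum_k\lambda_k\E\ip{Fx_k}{x_k}=\mathcal O(\bar\lambda).
\]
With $\delta=F\bar x-Fz$, we have $\bar x_t-z_t=\Xi_t-\int_0^t\ell^{-1}\delta$, where
\[
\Xi_t=\bar W_t-W_t+\sum_{i<k}\lambda_i\eta_i+\frac{t-t_k}{\lambda_k}Fx_k\quad\text{for }t\in[t_k,t_{k+1}).
\]
Put $\Delta_j=\Xi_{\tau_{j+1}}-\Xi_{\tau_j}$, which is centered given the earlier blocks, and $r_t=\Xi_t-\Xi_{\tau_j}$ on $[\tau_j,\tau_{j+1})$. On a block, the parameters are asymptotically equal and $\int\ell^{-1}\le N\bar\lambda$. Hence
\[
\limsup\sum_j\E\|\Delta_j\|^2\le\tau\omega_N\qquad\text{and}\qquad\E\int\ell^{-1}\|r\|^2=\mathcal O(N\bar\lambda).
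\]
Also $r\to0$ u.c.p., because square integrability implies $\max_k\lambda_k\|\zeta_{\xi_k}\|\to0$ in probability.

The process $e=\bar x-z-r$ has derivative $-\delta/\ell$ inside a block and jumps by $\Delta_j$ at its end. Cocoercivity and the Cauchy-Schwarz inequality give
\[
\frac{d}{dt}\|e\|^2\le\frac{2\|r\|^2-\frac12\|\delta\|^2}{\ell}\qquad\text{and}\qquad\|e_{\tau_{j+1}-}-e_{\tau_j}\|^2\le N\bar\lambda\int_{\tau_j}^{\tau_{j+1}}\ell^{-1}\|\delta\|^2 .
\]
Once $N\bar\lambda\le1/2$, these combine to
\[
\|e_{\tau_{j+1}}\|^2\le\|e_{\tau_j}\|^2+2\ip{e_{\tau_j}}{\Delta_j}+2\|\Delta_j\|^2+2\int_{\tau_j}^{\tau_{j+1}}\ell^{-1}\|r\|^2 .
\]
Optional stopping yields $\limsup\PP(\sup_{t\le\tau}\|e_t\|>2\eps)\le2\tau\omega_N/\eps^2$. Doob's inequality gives a similar bound for $\bar W-W$. It remains to let $N\to\infty$ slowly along the sequence.
\end{proof}

Let $Z^\lambda(x)$ solve $dZ=-\lambda^{-1}FZ\,dt+dW$ from $x$. Distances between such solutions are nonincreasing, since $F$ is monotone. By Lemma \ref{lem:gauss} and the continuity of $X$ in $B$, the problem has drift $\A$ if, and only if,
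\begin{equation}\label{eq:criterion}
Z^\lambda(x)\to X(x)\quad\text{u.c.p.\ as }\lambda\to0,\quad\text{for every }x\in S.
\end{equation}
The drift is unique, by Items 3 and 4 of Lemma \ref{lem:minty}. It depends on the oracle only through $T$ and $Q$.

\subsection{Existence of the Drift}

A map is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use three standard facts \cite{DM}. The class is stable under first-order definitions, selections can be made within it, and a positive semialgebraic function of $\lambda$ is equivalent to some $c\lambda^q$ as $\lambda\to0$. In particular, bounded semialgebraic functions of $\lambda$ converge. These facts, and hence our results, extend to polynomially bounded o-minimal structures.

In the next three lemmas, $F$ is any semialgebraic cocoercive map whose zero set $S$ is \emph{compact}, with $0\in\ri S$. Different directions normal to $S$ may relax at very different speeds. The first lemma finds coordinates that separate them.

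\begin{lemma}[Normal Form]\label{lem:normal}
There exist an orthogonal decomposition $\R^d=E^0\oplus\dots\oplus E^J$ with $E^0=V$, exponents $0=q_0<\dots<q_J\le1/2$, and an open convex set $U$ with $PU=\ri S$, such that the following holds. Let $D_\lambda$ multiply $E^j$ by $\lambda^{q_j}$, and define the monotone map $F_\lambda=\lambda^{-1}D_\lambda\circ F\circ D_\lambda$.
\begin{enumerate}
\item For each $p\in U$ there is $L$ such that $\|y\|+\|F_\lambda y\|\le L(L+\ip{F_\lambda y}{y-p})$ for all $y$ and all small $\lambda$.
\item For each $p\in U$, $F_\lambda p$ converges as $\lambda\to0$.
\item If $\lambda_n\to0$, $y_n\to y$ and $(F_{\lambda_n}y_n)$ is bounded, then $y\in\overline U$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the exponents.} The gap function $\varphi(p)=\sup_x\ip{Fx}{p-x}$ is convex and semialgebraic. It vanishes exactly on $S$ by Minty's lemma, and $0\le\varphi(p)\le C\|p\|^2$ by cocoercivity. The convex bodies $\mathcal B_\lambda=\{\varphi\le\lambda\}$ decrease to $S$ as $\lambda\to0$, and $\mathcal B_\lambda\subset\mathcal B_{2\lambda}\subset2\mathcal B_\lambda$.

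Let $\|\cdot\|_\lambda$ be the norm with unit ball $\mathcal B_\lambda-\mathcal B_\lambda$. For $v\ne0$ we have $\|v\|_\lambda\sim c_v\lambda^{-q(v)}$ with $q(v)\in[0,1/2]$, and $q(v)=0$ exactly when $v\in V$. With $q(0)=0$, the sublevel sets of $q$ are subspaces. Let $q_0<\dots<q_J$ be its values, and let $E^j$ be the orthogonal complement of $\{q\le q_{j-1}\}$ in $\{q\le q_j\}$.

The limit $N(y)=\lim_{\lambda\to0}\|D_\lambda y\|_\lambda$ is a finite seminorm with $N(y)\le N(D_2y)\le2N(y)$. Its kernel is invariant under $D_2$. If nontrivial, it would contain an eigenvector $y\in E^j\setminus\{0\}$, whereas $N(y)=c_y>0$ for such $y$. So $N$ is a norm, and the bodies $D_\lambda^{-1}\mathcal B_\lambda\ni0$ have bounded diameter and width bounded below. They therefore contain balls of a fixed radius, whose centers may be chosen semialgebraically and then converge. Set
\[
\varphi_\lambda(p)=\lambda^{-1}\varphi(D_\lambda p)=\sup_y\ip{F_\lambda y}{p-y}.
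\]
We have found $c$, $\rho>0$ and $M_0$ such that $\overline B(c,\rho)\subset\{\varphi_\lambda\le1\}\subset \overline B(0,M_0)$ for all small $\lambda$.

\emph{Step 2: coercivity.} For a point $y$, write $\beta=F_\lambda y$, $g=\ip\beta y\ge0$ and $w=1+g+\|\beta\|$. Step 1 gives
\begin{equation}\label{eq:inner}
\rho\|\beta\|\le1+g-\ip\beta c .
\end{equation}
Let $e$ be a unit vector and $M=\|c\|+3M_0$. By convexity $\varphi_\lambda(c+Me)>2$, so some $y$ satisfies $\ip\beta{c+Me}\ge2+g$. For this $y$ we have $g\le(\|c\|+M)\|\beta\|$, and \eqref{eq:inner} gives $M\ip\beta e\ge1+\rho\|\beta\|$. Hence
\begin{equation}\label{eq:span}
\sup_y\ \ip{\beta/w}{e}\ge c_1>0\quad\text{for all unit vectors $e$ and all small }\lambda .
\end{equation}

We claim that $R_\lambda=\sup_y\|y\|/w$ stays bounded as $\lambda\to0$. It is finite, because $\ip{Fx}x$ is positive on a sphere enclosing $S$ and then grows at least linearly along rays. Suppose that $R_\lambda\sim c_2\lambda^{-r}$ with $r>0$. The bounded sets $\{(y/(R_\lambda w),\beta/w):y\in\R^d\}$ have a compact Hausdorff limit $\mathcal G$, since their distance functions converge. Monotonicity reads $\ip\beta{y'}+\ip{\beta'}y\le g+g'$, and therefore
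\begin{equation}\label{eq:skew}
\ip b{\eta'}+\ip{b'}\eta\le0\quad\text{for all }(\eta,b),(\eta',b')\in\mathcal G .
\end{equation}
By \eqref{eq:span}, the origin is interior to the convex hull of the second components of $\mathcal G$. Any two points of $\mathcal G$ thus belong to a finite family $(\eta_i,b_i)$ in $\mathcal G$ with $\sum s_ib_i=0$ and all $s_i>0$. Then $\sum_{i,k}s_is_k(\ip{b_i}{\eta_k}+\ip{b_k}{\eta_i})=0$, so \eqref{eq:skew} is always an equality. As the vectors $b$ span $\R^d$, there is a linear map $\Omega$ with $\eta=\Omega b$ on $\mathcal G$. It is nonzero by the definition of $R_\lambda$.

A point of $\R^d$ with coordinates $(y,\beta,g)$ at parameter $\lambda$ has coordinates
\begin{equation}\label{eq:rescale}
(D_s^{-1}y,\ s^{-1}D_s\beta,\ s^{-1}g)\quad\text{at parameter }s\lambda .
\end{equation}
Take $s=2$, which changes $w$ by a factor of at most $2$. If $(\eta,b)\in\mathcal G$, then a positive multiple of $(2^rD_2^{-1}\eta,\frac12D_2b)$ lies in $\mathcal G$. Hence $D_2\Omega D_2=2^{1+r}\Omega$. This contradicts $\|D_2\|\le\sqrt2$ and proves the claim.

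Now apply the claim at parameter $s\lambda$ for a fixed $s\ge1$. By \eqref{eq:rescale}, for small $\lambda$,
\[
\|y\|\le C\Big(s^{1/2}+s^{-1/2}g+\sum_js^{q_j-1/2}\|\beta^j\|\Big),
\]
where $\beta^j$ is the component in $E^j$ and $C$ does not depend on $s$. If $q_j=1/2$, cocoercivity gives $\|\beta^j\|\le C\sqrt g$. Taking $s$ large, we obtain, for every $\delta>0$ and all small $\lambda$,
\begin{equation}\label{eq:superlinear}
\|y\|\le C_\delta+\delta w\quad\text{for all }y .
\end{equation}

\emph{Step 3: the three properties.} Let $U$ be the interior of the convex set $\{\limsup_{\lambda\to0}\varphi_\lambda<+\infty\}$, which contains $\overline B(c,\rho)$ and $S$. For $p\in U$ we have $Pp=\lim D_\lambda p\in S$. So $PU$ is open in $V$, convex and dense in $S$, which means $PU=\ri S$.

By convexity, the $\varphi_\lambda$ are uniformly bounded on compact subsets of $U$ for small $\lambda$. As in \eqref{eq:inner}, and using $g\le\ip\beta{y-p}+\|p\|\|\beta\|$, we get $w\le L(L+\ip\beta{y-p})$ locally uniformly in $p\in U$. With \eqref{eq:superlinear}, this gives Item 1. Taking $y=p$ shows that $F_\lambda p$ is bounded, which gives Item 2.

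For Item 3, fix $\eps\in(0,1)$ and write $p=(1-\eps)y+\eps c=(1-\eps)y_n+\eps c_n$, with $c_n\to c$. For any $y'$, with associated $\beta'$ and $w'$ at parameter $\lambda_n$, monotonicity gives
\[
\ip{\beta'}{p-y'}\le\|F_{\lambda_n}y_n\|\,\|y_n-y'\|+\eps(L-w'/L).
\]
By \eqref{eq:superlinear}, this is bounded above uniformly in $y'$ and large $n$. Thus $\varphi_\lambda(p)$ is bounded along $(\lambda_n)$, and hence for all small $\lambda$ by semialgebraicity. So $p\in\overline U$, and we let $\eps\to0$.
\end{proof}

We now average out the spaces $E^J,\dots,E^1$ in turn. Superscripts such as $y^j$, $y^{<j}$ and $y^{\le j}$ denote components. For $0\le j\le J+1$ and $y\in U$, \emph{system $j$ from $y$} is the process with $Y_0=y$, $Y^{<j}\equiv y^{<j}$ and
\[
\lambda^{2q_i}\,dY^i=-\beta^i\,dt+\lambda^{q_i}\,dW^i\quad\text{for }i\ge j,\qquad\beta=F_\lambda Y .
\]
System $0$ satisfies $D_\lambda Y=Z^\lambda(D_\lambda y)$, and system $J+1$ is constant. Working \emph{at scale $j$} means using $\lambda^{2q_j}$ as the unit of time and rescaling $W$ accordingly. The equations then become $\delta_i^2\,dY^i=-\beta^i\,dt+\delta_i\,dW^i$, with $\delta_i=\lambda^{q_i-q_j}$.

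Consider system $j$ at scale $j$, and write $\|y\|_*^2=\sum_{i\ge j}\delta_i^2\|y^i\|^2\le\|y\|^2$. Let $p\in U$ satisfy $p^{<j}=y^{<j}$. It\^o's formula and Item 1 of Lemma \ref{lem:normal} give, for small $\lambda$,
\begin{equation}\label{eq:ito}
d\|Y-p\|_*^2\le\big(C_p-c_p(\|Y\|+\|\beta\|)\big)\,dt+2\sum_{i\ge j}\delta_i\ip{Y^i-p^i}{dW^i},
\end{equation}
with $c_p>0$. Taking $p=y$, we find a constant $C$, independent of $t$ and $\lambda$, such that
\begin{equation}\label{eq:moments}
\E\|Y_t\|_*^2\le C,\qquad\E\int_0^t(\|Y\|+\|\beta\|)\le Ct,\qquad\E\Big(\int_0^t\|\beta\|\Big)^2\le C(t+t^2).
\end{equation}
Indeed, $\varrho=(1+\|Y-y\|_*^2)^{1/2}$ has drift at most $C/\varrho-c$ and a bounded diffusion coefficient. For small $a>0$, the drift of $e^{a\varrho}$ is thus at most $C'-c'e^{a\varrho}$, which gives the first bound. The other two follow by integrating \eqref{eq:ito}.

Our induction hypothesis, for $0\le j\le J$, is the following.
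\begin{quote}
$(H_j)$ There is a monotone map $m_j$ from a countable dense subset of $U^{\le j}$ to $E^{\le j}$ with this property: if $y\in U$ and $y^{\le j}\in\dom m_j$, then system $j+1$ from $y$ satisfies, at scale $j$, $\int_0^t\beta^{\le j}\to t\,m_j(y^{\le j})$ u.c.p.\ as $\lambda\to0$.
\end{quote}
Item 2 of Lemma \ref{lem:normal} gives $(H_J)$. A continuous path $X$ in the closure of $\dom m$ and a vector measure $\kappa$ form an \emph{$m$-admissible} pair if $\ip{X_t-p}{\kappa(dt)-m(p)\,dt}\ge0$ for all $p\in\dom m$.

\begin{lemma}[Limits at One Scale]\label{lem:one}
Assume $(H_j)$, and consider system $j$ from $y\in U$ at scale $j$, on an interval $[0,\tau]$. As $\lambda\to0$, we have $\delta_iY^i\to0$ u.c.p.\ for $i>j$, and the triples $(Y^{\le j},\beta^{\le j}dt,W^j)$ are tight for uniform convergence of paths and weak convergence of measures. For every limit point $(X,\kappa,W^j)$, the pair $(X,\kappa)$ is $m_j$-admissible, $X^{<j}\equiv y^{<j}$, and $X^j_t=y^j-\kappa^j([0,t])+W^j_t$.
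\end{lemma}
\begin{proof}
Let $Z=\sum_{i\ge j}\delta_iY^i$ and $\mathcal C=\{p^j:p\in U,\ p^{<j}=y^{<j}\}$. If $p\in\overline U$ and $p^{<j}=y^{<j}$, then $p^j\in\overline{\mathcal C}$, because the segment $(p,y]$ lies in $U$. By \eqref{eq:moments} and Item 3 of Lemma \ref{lem:normal}, it follows that $\dist(Z_t,\mathcal C)\to0$ in $dt\otimes\PP$-measure. In view of \eqref{eq:ito}, Lemma \ref{lem:tight} shows that $Z$ is tight, with limits in $\overline{\mathcal C}\subset E^j$. The measures are tight by \eqref{eq:moments}. Only admissibility remains.

Let $p\in\dom m_j$, choose $y'\in U$ with $y'^{\le j}=p$, and let $(Y',\beta')$ be system $j+1$ from $y'$, driven by the same $W$. Monotonicity of $F_\lambda$ gives
\[
\ip{Y^{\le j}-p}{\beta^{\le j}-\beta'^{\le j}}\ge\frac12\frac d{dt}\sum_{i>j}\delta_i^2\|Y^i-Y'^i\|^2 .
\]
Integrate against a nonnegative $C^1$ function of time. The right side tends to zero in probability after integration by parts. Indeed, $\delta_iY^i\to0$ u.c.p., and \eqref{eq:moments} for system $j+1$ gives $\sup_t\E\|\delta_iY_t'^i\|^2\le C\delta_{j+1}^2$. On the left side, the measures $\beta'^{\le j}dt$ have bounded expected total variation by \eqref{eq:moments}, and converge to $m_j(p)\,dt$ by $(H_j)$. Passing to the limit proves the claim.
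\end{proof}

\begin{lemma}[Passage to the Next Scale]\label{lem:next}
For $1\le j\le J$, $(H_j)$ implies $(H_{j-1})$.
\end{lemma}
\begin{proof}
We work with system $j$ at scale $j$. For the system from $y\in U$, put $a^\lambda_\tau(y)=\tau^{-1}\E\int_0^\tau\beta^{<j}$. By \eqref{eq:moments}, this is bounded in $\tau$ and $\lambda$.

\emph{Step 1: the averaged operator.} Let $a$ and $a'$ be cluster points of $a^\lambda_\tau(y)$ and $a^\lambda_\tau(y')$, possibly along different sequences $\lambda\to0$. Extract limit points as in Lemma \ref{lem:one}, and glue their laws along the common marginal $W^j$. Item 2 of Lemma \ref{lem:minty} gives
\[
\ip{y^{<j}-y'^{<j}}{(\kappa-\kappa')^{<j}([0,\tau])}\ge-\int_0^\tau\ip{X^j-X'^j}{(\kappa-\kappa')^j(dt)}\ge-\tfrac12\|y^j-y'^j\|^2 .
\]
The last bound in \eqref{eq:moments} provides uniform integrability. Taking expectations, we get
\[
\ip{y^{<j}-y'^{<j}}{a-a'}\ge-\|y^j-y'^j\|^2/(2\tau).
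\]
Consider all pairs $(y^{<j},a)$, where $y\in U$ and $a$ is a limit of such cluster points along some sequence $\tau\to\infty$. They form a monotone operator with domain $U^{<j}$, which is single-valued and continuous almost everywhere. Let $m_{j-1}$ be its restriction to a countable dense set of such points. Then
\begin{equation}\label{eq:mean}
\lim_{\tau\to\infty}\limsup_{\lambda\to0}\|a^\lambda_\tau(y)-m_{j-1}(y^{<j})\|=0\quad\text{whenever }y^{<j}\in\dom m_{j-1}.
\end{equation}

\emph{Step 2: a law of large numbers.} One time unit at scale $j-1$ equals $\Theta=\lambda^{2q_{j-1}-2q_j}\to\infty$ units at scale $j$. Take $y,y'\in U$ with $y^{<j},y'^{<j}\in\dom m_{j-1}$. Let $Y$ be system $j$ from $y$. Let $Y'$ be system $j$ driven by the same $W$ and restarted from $y'$ at each multiple of $\tau$. Between restarts, monotonicity gives $\ip{y^{<j}-y'^{<j}}{\beta^{<j}-\beta'^{<j}}\ge\frac12\frac d{dt}\|Y-Y'\|_*^2$. Hence, for all $t\le t_0$,
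\[
\Big\langle y^{<j}-y'^{<j},\ \frac1\Theta\int_0^{\Theta t}(\beta-\beta')^{<j}\Big\rangle\ge-\frac1{2\Theta}\sum_{k\le\Theta t_0/\tau}\|Y_{k\tau}-y'\|_*^2 .
\]
By \eqref{eq:moments}, the right side has $L^1$ norm at most $Ct_0/\tau+o(1)$, with $C$ independent of $\tau$. The pieces of $Y'$ are independent and identically distributed, and $\int\|\beta'\|$ over one piece has bounded second moment. Kolmogorov's inequality gives $\Theta^{-1}\int_0^{\Theta t}\beta'^{<j}-t\,a^\lambda_\tau(y')\to0$ u.c.p. Let $\lambda\to0$ and then $\tau\to\infty$. By \eqref{eq:mean}, the negative part of
\[
\Big\langle y^{<j}-y'^{<j},\ \frac1\Theta\int_0^{\Theta t}\beta^{<j}-t\,m_{j-1}(y'^{<j})\Big\rangle
\]
tends to zero u.c.p. Apply this to finitely many $y'$ for which $y'^{<j}$ is close to $y^{<j}$ and the directions of $y^{<j}-y'^{<j}$ form a $\frac12$-net of the unit sphere. Continuity of $m_{j-1}$ at $y^{<j}$ then gives $(H_{j-1})$.
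\end{proof}

\begin{theorem}[Existence of the Drift]\label{thm:exist}
Under the Problem Assumption \ref{ass:problem}, if $T$ is semialgebraic, then the problem has a drift.
\end{theorem}
\begin{proof}
Suppose first that $S$ is compact. Lemma \ref{lem:next} gives $(H_0)$. Let $\A$ be the maximally monotone extension of $m_0$ provided by Lemma \ref{lem:minty}. For $y\in U$, Lemma \ref{lem:one} with $j=0$ and Item 3 of Lemma \ref{lem:minty} show that $(Z^\lambda(D_\lambda y),B)$ is tight, and that its limit points solve \eqref{eq:skorokhod} from $Py$. Uniqueness and continuity in $B$ give $Z^\lambda(D_\lambda y)\to X(Py)$ u.c.p. Now $D_\lambda y\to Py$, the set $PU$ is dense in $S$, and both flows are nonexpansive. This proves \eqref{eq:criterion}.

In general, let $\Pi_n$ be the projection onto $\overline B(0,n)$. The map $F+I-\Pi_n$ is semialgebraic and cocoercive, with zero set $S\cap\overline B(0,n)$. By the first case it has a drift $\A_n$. Its process agrees with $Z^\lambda(x)$ until the exit from the ball. By It\^o's formula for $\|Z^\lambda\|^2$, an exit before a fixed time has probability $\mathcal O(n^{-2})$, uniformly in $\lambda$. Therefore $Z^\lambda(x)$ converges u.c.p.\ to a path which, on each bounded interval, solves \eqref{eq:skorokhod} for all $\A_n$ with $n$ large. By Item 4 of Lemma \ref{lem:minty}, the $\A_n$ agree at their common regular points. They define a monotone map $m$ on a countable dense subset of $\ri S$, and the limit is $m$-admissible. Item 3 of that lemma concludes the proof.
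\end{proof}

For $x_0\in\R^d$, let $\phi$ solve $\dot\phi=-F\phi$ from $x_0$. Its distance to each point of $S$ is nonincreasing and $\int_0^\infty\|F\phi\|^2<+\infty$. So it converges to a point of $S$, which we call $\phi_\infty(x_0)$.

\begin{corollary}[Law of the Last Iterate]\label{coro:last}
Let $T$ be semialgebraic, $x_0\in\R^d$ and $\lambda_k\equiv\lambda_0K^{-1/2}$. As $K\to\infty$, the iterate $x_K$ converges in law to $X_{\lambda_0^2}(\phi_\infty(x_0))$.
\end{corollary}
\begin{proof}
Put $\lambda=\lambda_0K^{-1/2}$ and $p=\phi_\infty(x_0)$. By It\^o's formula and monotonicity, both $\E\|Z^\lambda_{\lambda s}(x_0)-\phi_s\|^2$ and $\E\|Z^\lambda_{\lambda s}(p)-p\|^2$ are at most $\sigma_*^2\lambda s$. After time $\lambda s$, the distance between $Z^\lambda(x_0)$ and $Z^\lambda(p)$ is therefore at most $\|\phi_s-p\|$ plus a term vanishing in probability. Let $K\to\infty$ and then $s\to\infty$, and use Lemma \ref{lem:gauss} and \eqref{eq:criterion}.
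\end{proof}

\subsection{Characterization of the Drift}

\begin{definition}[Barrier Operator]
Let $\nu\ge0$. A maximally monotone operator $\A$ on $V$ with $\overline{\dom\A}=S$ is a \emph{$\nu$-barrier operator} if
\begin{equation}\label{eq:barrier}
\big(\nu+\ip a{x-y}\big)\big(\nu+\ip b{y-x}\big)\ge\nu^2\quad\text{for all }a\in\A x,\ b\in\A y .
\end{equation}
\end{definition}

By monotonicity the two factors have a nonnegative sum, so both are nonnegative. Thus \eqref{eq:barrier} is equivalent to
\begin{equation}\label{eq:theta}
\ip{\theta^2a-\vartheta^2b}{x-y}+\nu(\theta-\vartheta)^2\ge0\quad\text{for all }\theta,\vartheta\ge0 .
\end{equation}
The only $0$-barrier operator is the normal cone $N_S$.

To explain the name, let $\nu>0$ and $\A=\nabla R$ on $\ri S$, with $R$ of class $C^2$. Expanding \eqref{eq:barrier} as $y\to x$ gives $\nabla R\,\nabla R^\top\preceq\nu\nabla^2R$, which says that $e^{-R/\nu}$ is concave. Conversely, multiplying two gradient inequalities for $e^{-R/\nu}$ gives \eqref{eq:barrier} on $\ri S$. Self-concordance and blow-up at the boundary are not part of the definition.

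\begin{theorem}[Characterization of the Drift]\label{thm:barrier}
\leavevmode
\begin{enumerate}
\item If a problem satisfying the Problem Assumption \ref{ass:problem} has drift $\A$, then $\A$ is a $\nu$-barrier operator for $\nu=\frac12\E\|P^\perp\zeta_\xi\|^2$.
\item Let $S$ be closed and convex, with $0$ in its interior, in a Euclidean space $V\ne\{0\}$. Let $\Sigma\succeq0$, and let $\A$ be a $\nu$-barrier operator on $S$. Then some problem on $V\times\R$, with fixed-point set $S\times\{0\}$, parallel covariance $\Sigma$ and normal variance $2\nu$, has drift $\A$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The idea is to compare two noise levels. Let $x,y$ be regular and $\theta,\vartheta>0$. Let $z$ solve $dz=-\lambda^{-1}Fz\,dt+\theta\,dW$ from $x$, and let $z'$ solve the same equation with $\vartheta$, from $y$. The process $z_{t/\theta^2}$ is $Z^{\theta^2\lambda}(x)$ driven by the Brownian motion $\theta W_{t/\theta^2}$. So $z$ converges u.c.p.\ to a path $X_t=x-\kappa([0,t])+\theta B_t$ in $S$. By Item 4 of Lemma \ref{lem:minty}, $\kappa$ has a density near $t=0$, and this density tends to $\theta^2\A x$ as $t\to0$. The same holds for $z'$, with $X'$, $\kappa'$ and $\vartheta^2\A y$.

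It\^o's formula and monotonicity give
\[
\|z_t-z'_t\|^2\le\|x-y\|^2+(\theta-\vartheta)^2\sigma_*^2t+2(\theta-\vartheta)\int_0^t\ip{z-z'}{dW}.
\]
This inequality passes to $X-X'$, with $B$ in place of $W$. In It\^o's formula for $\|X-X'\|^2$, however, the quadratic variation term is only $(\theta-\vartheta)^2(\sigma_*^2-2\nu)t$. Subtracting, we obtain
\[
\int_0^t\ip{X-X'}{(\kappa-\kappa')(ds)}\ge-\nu(\theta-\vartheta)^2t .
\]
Dividing by $t\to0$ proves \eqref{eq:theta} at regular points.

Next let $a\in\A x$ be arbitrary, $y$ regular and $\eps\in(0,1)$. Choose regular points $y_n\to y$ such that $x_n=x+\eps(y_n-x)$ is also regular. Monotonicity gives $\ip{\A x_n}{x-y_n}\le\ip a{x-y_n}$. Apply \eqref{eq:theta} to $(x_n,y_n)$, and let $n\to\infty$ and $\eps\to0$. This gives \eqref{eq:theta} for $(x,a)$ and $(y,\A y)$. Finally, apply Item 1 of Lemma \ref{lem:minty} to the monotone map $(y,\vartheta)\mapsto(\vartheta^2\A y,\nu\vartheta)$, densely defined on $\ri S\times(0,\infty)$. It gives \eqref{eq:theta} for two arbitrary points of the graph.

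2. Suppose $\nu>0$. For $w\in\R$, put $\psi(w)=1/\ln(e+1/|w|)$, with $\psi(0)=0$, and
\[
f(w)=\int_0^w\psi^2,\qquad\chi(w)=\int_0^w\psi,\qquad h(w)=\chi(w)^2/\nu .
\]
Define $T\colon V\times\R\to V\times\R$ by $T(u,v)=(p,w)$, where
\[
w+f(w)=v\qquad\text{and}\qquad p=(I+h(w)\A)^{-1}u,
\]
and where $0\cdot\A$ is read as $N_S$. Take two points $z=(u,v)$ and $z'=(u',v')$. Use \eqref{eq:theta} with $\theta^2=h(w)$ and $\vartheta^2=h(w')$, and then the Cauchy-Schwarz inequality:
\[
\ip{(u-p)-(u'-p')}{p-p'}\ge-(\chi(w)-\chi(w'))^2\ge-(f(w)-f(w'))(w-w').
\]
If $h(w)=0$, the first step uses $u-p\in N_S(p)$ and the case $\theta=0$ of \eqref{eq:theta}, which extends to all $x\in S$ by density. The display says that $\ip{Fz-Fz'}{Tz-Tz'}\ge0$. So $T$ is firmly nonexpansive, and its fixed-point set is $S\times\{0\}$. Let $T_\xi=T+\xi$, where $\xi$ is centered Gaussian with covariance $\Sigma\oplus2\nu$.

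Let $Z^\lambda=(u,v)$ start in $S\times\{0\}$. It\^o's formula bounds $\lambda^{-1}\E\int_0^t\ip{FZ^\lambda}{Z^\lambda}$ and $\E\|Z^\lambda_t\|^2$ uniformly in $\lambda$. By cocoercivity, the distance from $Z^\lambda$ to $S\times\{0\}$ tends to zero in measure. Lemma \ref{lem:tight} then shows that $Z^\lambda$ is tight, and that $v\to0$ and $u-p\to0$ u.c.p. If $S$ contains the ball of radius $r$ about $0$, monotonicity gives $r\|PFz\|\le\ip{Fz}z$. Hence $\kappa^\lambda=\lambda^{-1}(u-p)\,dt$ has bounded expected total variation on bounded intervals.

It\^o's formula for $v^2$ gives $\lambda^{-1}\int_0^tf(w)v\to\nu t$ u.c.p. As $w\to0$, we have $f(w)\sim w\psi(w)^2$, $\chi(w)\sim w\psi(w)$ and $v\sim w$. Therefore $\nu h(w)\sim f(w)v$, and
\begin{equation}\label{eq:clock}
\lambda^{-1}\int_0^th(w)\to t\quad\text{u.c.p.}
\end{equation}
By construction, $\ip{p-y}{\kappa^\lambda(dt)-b\,\lambda^{-1}h(w)\,dt}\ge0$ whenever $b\in\A y$. By \eqref{eq:clock}, every limit point solves \eqref{eq:skorokhod}, which proves \eqref{eq:criterion}.

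If $\nu=0$, take $h\equiv0$. The limit points are then admissible for the zero map, whose extension in Lemma \ref{lem:minty} is $N_S=\A$.
\end{proof}

\begin{remark}[Role of Tameness]\label{rem:sharp}
The constant $\nu$ is also sharp among semialgebraic problems. Let $\A$ be a semialgebraic $\nu'$-barrier operator with $0<\nu'<\nu$. Repeat the construction with the constant $\psi=\sqrt{\nu/\nu'-1}$ and with $h=\chi^2/\nu'$. Then $T$ is semialgebraic and $\nu h(w)=f(w)v$, so the drift is again $\A$.

Theorem \ref{thm:exist} fails for general nonexpansive $T$. Take a $\nu$-barrier operator $\A\ne N_S$, $f(w)=w$ and $h=\chi^2/\nu$. Let $\eps_n=2^{-n^2}$ and $\chi(0)=0$. Let $\chi'(w)=1$ if $|w|\in[\eps_n/n,n\eps_n]$ for some even $n$, and $\chi'(w)=0$ otherwise. Since $|\chi'|\le1$, the operator $T$ is still firmly nonexpansive. For $\lambda=\eps_n^2$, the variable $w_t/\eps_n$ is centered Gaussian with variance at most $\nu/2$. Moreover, $\chi(\eps_ns)/\eps_n$ is dominated by $|s|$, and tends to $s$ along even $n$ and to $0$ along odd $n$. The limit in \eqref{eq:clock} becomes $t/2$ and $0$, respectively. The two subsequences thus have the different drifts $\A/2$ and $N_S$.
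\end{remark}

\subsection{Decreasing Relaxation Parameters}

For $\lambda_k=\lambda_0(k+1)^{-a}$ with $1/2<a\le1$, the iterates converge almost surely to a random fixed point \cite{CCP}. For $a\le1/2$, the diffusion runs for an infinite time.

\begin{theorem}[Selection and Sampling]\label{thm:decreasing}
Suppose that $S$ is compact and that the problem has drift $\A$, as it does when $T$ is semialgebraic. Let $\lambda_k=\lambda_0(k+1)^{-a}$ with $0<a\le1/2$, and let $x_0\in\R^d$.
\begin{enumerate}
\item If $\Sigma=0$ and $\A$ has a unique zero $x_*$, then $x_k\to x_*$ in probability.
\item If $\Sigma\succ0$, then $X$ has a unique invariant law $\pi$, its support is $S$, and $x_k$ converges in law to $\pi$. Almost surely, every point of $S$ is a cluster point of $(x_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the law of $X_t(x)$ converges, uniformly in $x\in S$.} In the first case, $X$ is the flow of $-\A$, and it is Lipschitz when $x\in\dom\A$. Let $Y$ be a limit of shifts $X_{t_n+\cdot}$ with $t_n\to\infty$. Since $\|X_{t+s}-X_t\|$ is nonincreasing in $t$, the quantity $\|Y_{t+s}-Y_t\|$ is constant in $t$. Hence $\ip{\dot Y_s-\dot Y_t}{Y_s-Y_t}=0$ for almost all $(s,t)$. The factors in \eqref{eq:barrier} are then $\nu\pm\ip{\dot Y_s}{Y_s-Y_t}$, which forces $\ip{\dot Y_s}{Y_s-Y_t}=0$. So $Y$ is constant and equals $x_*$. Nonexpansiveness and compactness give $X_t(x)\to x_*$ uniformly on $S$. In this case we set $\pi=\delta_{x_*}$.

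In the second case, choose $e\in V$ such that $\ip e\cdot$ has a unique maximizer on $S$. Drive \eqref{eq:skorokhod} by the path $B_t=Nte$. For $b\in\A y$ we get $\frac12d\|X-y\|^2\le\ip{Ne-b}{X-y}\,dt$, and so $\int_0^1\ip e{y-X_t}\,dt\le C_{y,b}/N$. Take $y$ near the maximizer and $N$ large. Every trajectory then spends more than half of $[0,1]$ within $\eps$ of the maximizer, which gives $\diam X_1(S)\le2\eps$.

Brownian motion has full support and $X$ is continuous in $B$, so $\diam X_1(S)\le3\eps$ with positive probability. By independence of increments, $\diam X_t(S)\to0$ almost surely. An invariant law $\pi$ exists by compactness, so it is unique and attracts uniformly. Every segment in $\ri S$ is the trajectory of some continuous path $B$. Hence, from any starting point, $X_1$ lies in any given open set meeting $S$ with positive probability, and $\pi$ has support $S$.

\emph{Step 2: $d_k=\dist(x_k,S)\to0$ in probability.} Fix $\eps>0$, and let $p(x)$ be the projection of $x$ onto $S$. The function $\ip{Fx}{x-p(x)}$ is positive on the compact set $\{\dist(\cdot,S)=\eps\}$. Monotonicity along rays gives $c\in(0,1]$ with $\ip{Fx}{x-p(x)}\ge2c\dist(x,S)$ whenever $\dist(x,S)\ge\eps$.

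For $k\le K$, put $R_k=1+c\sum_{i=k}^{K-1}\lambda_i$ and $\Phi_k=\min(1,d_k^2/R_k^2)$. When $\lambda_k\le1/4$, we have
\[
\E_k\Phi_{k+1}\le\Phi_k+\eps^2(R_{k+1}^{-2}-R_k^{-2})+2\sigma_*^2\lambda_k^2R_{k+1}^{-2}.
\]
This is trivial if $d_k\ge R_k$. Otherwise it follows from \eqref{eq:decrease}, using $d_k^2(R_{k+1}^{-2}-R_k^{-2})\le2c\lambda_kd_kR_{k+1}^{-2}$ when $d_k\ge\eps$. Sum from a large fixed $n$, noting that $\sum_k\lambda_kR_{k+1}^{-2}\le2/c$ and that $R_n\to\infty$ with $K$. We get
\[
\limsup_{K\to\infty}\E\min(1,d_K^2)\le\eps^2+4\sigma_*^2\lambda_n/c .
\]
Now let $n\to\infty$ and $\eps\to0$.

\emph{Step 3: comparison.} Fix $\tau>0$ and $\eps\in(0,1/2)$, and choose $n=n(K)$ with $t_K-t_n\to\tau$. Apply Lemma \ref{lem:gauss} to the run started at $x_n$, conditionally on $x_n$. In the time variable $s=\int\ell^{-1}dt$, its equation reads $dz=-Fz\,ds+\sqrt\ell\,d\tilde W$.

The ratio $\lambda_n/\lambda_K$ is bounded. So the window splits into boundedly many pieces, on each of which $\ell$ varies by a factor of at most $1+\eps$. Replace $\ell$ by its minimum on each piece. By monotonicity, this changes the endpoint by at most $\sigma_*^2\eps^2(t_K-t_n)$ in mean square. The new process concatenates boundedly many flows $Z^\lambda$ with $\lambda\to0$, for a total time in $[\tau/2,2\tau]$.

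The convergence \eqref{eq:criterion} is uniform on the compact set $S$, and the errors of successive pieces add up because the flows are nonexpansive. By Step 2, the law of the new endpoint is asymptotically that of $X$, started at $p(x_n)$ and run for at least $\tau/2$. Let $K\to\infty$, $\eps\to0$ and $\tau\to\infty$. By Step 1, $x_K$ converges in law to $\pi$.

The argument applies from any starting index and point. For an open set $O$ meeting $S$, in the second case, it gives $\PP(x_k\in O\text{ infinitely often}\mid\xi_0,\dots,\xi_{n-1})\ge\pi(O)>0$ for every $n$. L\'evy's zero-one law, applied to a countable base, proves the last claim.
\end{proof}

\section{Special Cases}\label{sec:apps}

We now compute the drift for the algorithms considered in \cite{CCP}. By Lemma \ref{lem:minty}, it suffices to do so at regular points.

\begin{lemma}[Computation of the Drift]\label{lem:compute}
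Suppose that the problem has drift $\A$. Let $u$ be regular and $e\in V$. Suppose that a symmetric operator $M$ on $V^\perp$ satisfies $\ip{Fz}{e-MP^\perp z}=o(\ip{Fz}{P^\perp z})$ as $z\to u$. Then $\ip{\A u}e=\frac12\tr(MP^\perp QP^\perp)$.
\end{lemma}
\begin{proof}
Let $z=Z^\lambda(u)$ and $v=P^\perp z$, so that $v\to0$ u.c.p. It\^o's formula for $\ip{Mv}v$ and for $\|v\|^2$ gives
\[
\lambda^{-1}\int_0^t\ip{Fz}{Mv}\to\tfrac t2\tr(MP^\perp QP^\perp)\qquad\text{and}\qquad\lambda^{-1}\int_0^t\ip{Fz}v\to\nu t .
\]
Also $\lambda^{-1}\int_0^t\ip{Fz}e\to\ip{\kappa([0,t])}e$. While $X$ stays close enough to $u$, this last limit differs from the first by at most $\eps\nu t$. Divide by $t\to0$ and use Item 4 of Lemma \ref{lem:minty}.
\end{proof}

\subsection{Stochastic Gradient Descent}

Let the $f_\xi$ be convex and $L$-smooth, let $f=\E[f_\xi]$, and let $T_\xi=I-\gamma\nabla f_\xi$ with $\gamma\in(0,2/L)$. Theorems \ref{thm:exist} and \ref{thm:barrier} give the following.

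\begin{corollary}[Application to SGD]
Suppose that $f$ is semialgebraic with more than one minimizer, and that $\E\|\nabla f_\xi(p)\|^2<+\infty$ at a minimizer $p$. Then Stochastic Gradient Descent has a drift on $\operatorname{argmin}f$, and it is a $\nu$-barrier operator with $\nu=\frac{\gamma^2}2\E\|P^\perp\nabla f_\xi(p)\|^2$.
\end{corollary}

As an example, let $S=\{u\in V:s_i(u)\ge0,\ 1\le i\le m\}$ be a polytope with nonempty interior, and let $\phi=(s_1\cdots s_m)^{1/m}$. For an integer $r>2$, the function $|v|^r/\phi(u)^{r-1}$ is convex on $\ri S\times\R$, because $\phi$ is concave. Let $f$ be the Moreau envelope of its closure. It is convex, $1$-smooth and semialgebraic, with minimizers $S\times\{0\}$. Put $f_\xi=f+\xi v$, where $\xi$ is centered with finite positive variance.

Near $\ri S$, the gradient of $f$ at $(u,v)$ is the gradient of $|v|^r/\phi^{r-1}$ at the proximal point, whose last coordinate is $(1+o(1))v$. Lemma \ref{lem:compute} applies with $M=-(1-1/r)\,\partial_e\ln\phi(u)$ and gives
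\[
\A=\nabla R,\qquad R(u)=-\frac\nu m\Big(1-\frac1r\Big)\sum_{i=1}^m\ln s_i(u).
\]
Here $\Sigma=0$. By Theorem \ref{thm:decreasing}, the iterates with $\lambda_k=\lambda_0(k+1)^{-1/2}$ converge in probability to the analytic center of $S$, from every starting point. The Hessian of $f$ vanishes on $\ri S$, so \cite{Kat,LWA} do not apply.

\subsection{Stochastic Splitting Methods}

Consider the inclusion $0\in Ax+Bx+Cx$ with $C=\E[C_\xi]$, where $B$ now denotes an operator. In Stochastic Backward-Forward Splitting and in the Stochastic Lifted Three-Operator Splitting of \cite{CCP}, the operator $T$ is built from $C$ and the resolvents of $A$ and $B$ by sums and compositions. It is semialgebraic when $A$, $B$ and $C$ are. It is piecewise affine when their graphs are finite unions of polyhedra, as for linear and quadratic programs and the lasso.

\begin{corollary}[Application to Piecewise Affine Problems]
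If $T$ is piecewise affine, the drift is $N_S$. The limit is then Brownian motion with covariance $\Sigma$, normally reflected in $S$.
\end{corollary}
\begin{proof}
Suppose that $S$ contains the ball of $V$ with center $u$ and radius $r$. Then $r\|PFz\|\le\ip{Fz}{z-u}\le2\|z-u\|^2$. Near $u$, the map $PF$ is positively homogeneous in $z-u$, so it vanishes there. Apply Theorem \ref{thm:exist} and Lemma \ref{lem:compute} with $M=0$.
\end{proof}

If in addition $S$ is compact and $\Sigma$ is a positive multiple of the identity, the law $\pi$ in Theorem \ref{thm:decreasing} is uniform on $S$ \cite{BEL}.

Curved constraints do produce a drift. Consider minimizing $\ip C\cdot$ over the positive semidefinite cone, with $C=\operatorname{diag}(0_r,c_1,\dots,c_m)$ and $c_j>0$. Let the sampled cost $C_\xi$ have covariance $s^2I$ for the Frobenius inner product. Stochastic Backward-Forward Splitting uses $T_\xi Z=Z_+-\rho C_\xi$, where $Z_+$ is the projection onto the cone. Its fixed points are the matrices $\operatorname{diag}(Y,-\rho c_1,\dots,-\rho c_m)$ with $Y\succeq0$.

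Near a fixed point with $Y\succ0$, the residual $F$ is the gradient of an analytic function. Let $y_i$ be the eigenvalues of $Y$. By the Daleckii-Krein formula \cite[Chapter V]{Bha}, the Hessian $H$ on $V^\perp$ has the eigenvalues $\rho c_j/(y_i+\rho c_j)$, and its other eigenvalues equal $1$. Lemma \ref{lem:compute} applies with the solution $M$ of $HM+MH=\partial_eH$. It gives $\A=\frac{\rho^2s^2}4\nabla\ln\det H$ on $\ri S$, in agreement with the isotropic formula of \cite{LWA}. Including the boundary, we obtain
\[
\A=\nabla R+N_S,\qquad R(Y)=-\frac{\rho^2s^2}4\sum_{j=1}^m\ln\det(Y+\rho c_jI).
\]

\section{Conclusion}

We described the Stochastic Krasnoselskii-Mann iterates in the regime where the noise moves them across the solution set. For semialgebraic problems, they converge to a diffusion determined by the expected operator and the noise covariance at one fixed point. The parallel noise drives this diffusion, and the normal noise creates its drift. The drifts compatible with a normal variance $2\nu$ are exactly the $\nu$-barrier operators.

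\paragraph{Outlook.} Our proofs rely on compactness. It remains open whether semialgebraic problems admit a polynomial rate in Corollary \ref{coro:last}. The infinite-dimensional case is also open, since there a small residual need not place an iterate near $S$.

\appendix
\section{Auxiliary Results}\label{sec:aux}

The first lemma collects consequences of Minty's device. Admissible pairs were defined before Lemma \ref{lem:one}.

\begin{lemma}\label{lem:minty}
Let $U$ be a nonempty open convex subset of a Euclidean space $E$, and let $m$ be a monotone map from a countable dense subset of $U$ to $E$.
\begin{enumerate}
\item Let $s\ge0$. If $(x,k)$ and $(x',k')$ in $\overline U\times E$ both satisfy $\ip{x-p}{k-s\,m(p)}\ge0$ for all $p\in\dom m$, then $\ip{x-x'}{k-k'}\ge0$.
\item Any two $m$-admissible pairs satisfy $\ip{X_t-X'_t}{(\kappa-\kappa')(dt)}\ge0$.
\item The map $m$ has exactly one maximally monotone extension $\A$ with domain in $\overline U$. Every $m$-admissible pair satisfies $\ip{X_t-y}{\kappa(dt)-b\,dt}\ge0$ whenever $b\in\A y$.
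\item For an $m$-admissible pair, $\kappa(dt)=a_t\,dt$ with $a_t\in\A X_t$ on the set of times where $X_t\in U$. In particular, if $X_0$ is regular, then $a_t\to\A X_0$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A monotone operator has a maximally monotone extension whose domain lies in the closed convex hull of its own \cite[Chapter 21]{BC}. Such an extension of $m$ is locally bounded on $U$ \cite[Chapter 12]{RW}.

1. Fix $c\in\dom m$, and put $\bar x=(x+x')/2$ and $p_\eps=(1-\eps)\bar x+\eps c\in U$. Let $p\to p_\eps$ in $\dom m$ with $m(p)\to b$. Adding the two hypotheses and using monotonicity, we get
\[
\ip{x-p_\eps}k+\ip{x'-p_\eps}{k'}\ge2s\eps\ip b{\bar x-c}\ge2s\eps\ip{m(c)}{\bar x-c}.
\]
Now let $\eps\to0$.

2. Let $s_t$, $k_t$ and $k'_t$ be the densities of $dt$, $\kappa$ and $\kappa'$ with respect to $dt+|\kappa|+|\kappa'|$. Since $\dom m$ is countable, Item 1 applies at almost every $t$.

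3. By Item 1, the union of two such extensions is monotone, so they coincide. For the second claim, apply Item 2 with $X'\equiv y$ and $\kappa'=b\,dt$.

4. Take densities with respect to $dt+|\kappa|$. If $s_t=0$ and $X_t\in U$, admissibility forces $k_t=0$, so this happens only on a null set. If $s_t>0$, Item 1 and maximality give $k_t/s_t\in\A X_t$.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $Z^n$ be continuous semimartingales in a Euclidean space, whose deterministic starting points converge to a point of a set $\mathcal C$. Suppose that $\dist(Z^n_t,\mathcal C)\to0$ in $dt\otimes\PP$-measure on $[0,\tau]$. Suppose also that, for each $p\in\mathcal C$, there are $p_n\to p$ and $C_p$ such that, for large $n$,
\[
d\|Z^n-p_n\|^2\le C_p\,dt+2\ip{Z^n-p_n}{dW}.
\]
Then $(Z^n)$ is tight in $C([0,\tau])$, and its limit points take values in $\overline{\mathcal C}$.
\end{lemma}
\begin{proof}
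By optional stopping, $\sup_{t\le\tau}\|Z^n_t\|\le R$ except with probability $\mathcal O(R^{-2})$. Fix $R$ and $\eta>0$. Take a finite $\eta$-net of $\mathcal C\cap\overline B(0,R+1)$ that contains $\lim Z_0^n$, and cut $[0,\tau]$ into intervals of length $h$. On the event above, up to a probability tending to zero, each interval contains a time at which $\|Z^n-p_n\|\le2\eta$ for some $p$ in the net. In the first interval, this time is $0$.

Start at the first such time in an interval, and stop when $\|Z^n-p_n\|$ reaches $3\eta$. If $2hC_p\le\eta^2$, stopping within time $2h$ requires the martingale term to reach $4\eta^2$. Its quadratic variation is at most $C\eta^2h$, so this has probability at most $Ch^2/\eta^4$, by the Burkholder-Davis-Gundy inequality.

Take a union bound over the intervals. Except with probability $\mathcal O(R^{-2})+C\tau h/\eta^4+o(1)$, the path stays within $4\eta$ of a single point of $\mathcal C$ on each interval. This proves both claims.
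\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ASZ} L.~Ambrosio, G.~Savar\'e, and L.~Zambotti. Existence and stability for Fokker-Planck equations with log-concave reference measure. \emph{Probab. Theory Related Fields}, 145, 2009.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BrC} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.}, 62, 2024.
\bibitem{BEL} S.~Bubeck, R.~Eldan, and J.~Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.}, 59, 2018.
\bibitem{Cepa} E.~C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.}, 26, 1998.
\bibitem{CCP} D.~Cortild, C.~Cartis, and J.~Peypouquet. Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581, 2026.
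\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{Kat} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem{Kha} R.~Z. Khasminskii. On the principle of averaging for It\^o's stochastic differential equations. \emph{Kybernetika}, 4, 1968.
\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{PW} S.~Pal and T.-K.~L. Wong. The geometry of relative arbitrage. \emph{Math. Financ. Econ.}, 10, 2016.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sch} H.~Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. \emph{Indiana Univ. Math. J.}, 40, 1991.
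\bibitem{SSP} A.~Shalova, A.~Schlichting, and M.~Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
\bibitem{Slo} L.~S{\l}omi\'nski. Weak and strong approximations of reflected diffusions via penalization methods. \emph{Stochastic Process. Appl.}, 123, 2013.
\bibitem{TCS} R.~Tamizholi, S.~Chandak, and R.~Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
\bibitem{Yang} T.~Yang, T.~Jiang, Y.~Chi, A.~Cutkosky, and L.~Xiao. Stochastic inertial Krasnosel'skii-Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543, 2026.
\bibitem{ZMM} J.~Zhang, C.~Mao, and D.~Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.
\end{thebibliography}
}

\end{document}
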